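# A SPECTRAL RADIUS IDENTITY FOR ALTERNATING PROJECTIONS AND NONEXPANSIVE LINEAR SUBSPACE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Xu–Zikatanov identity expresses the norm of a product of linear subspace corrections in terms of space decompositions. We embed it in a one-parameter family of identities, valid for any finite product of nonexpansive linear operators on a Hilbert space, whose limit gives the spectral radius. The family determines, up to absolute constants, the number of sweeps needed to halve the error. As an application, we consider scalar elliptic problems on quasi-uniform finite element meshes of size $h$. For every ordering of the unknowns, $n$ suitably overrelaxed sweeps multiply the energy norm of the error by at most $3e^{-chn}$.

## 1. Introduction

The method of alternating projections and the method of successive subspace corrections both work by visiting subspaces $V_1,\dots,V_J$ of a Hilbert space $V$ in turn. For linear problems, one sweep multiplies the error by an operator
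$$E=(I-T_J)\cdots(I-T_1),\qquad T_i:V\to V_i .$$
Xu and Zikatanov [13] found an identity for the norm of this product. When $V=\sum_iV_i$ and each $T_i$ is the orthogonal projection $P_i$ onto $V_i$, it states that
$$\|E\|^2=\frac{c_0}{1+c_0},\qquad c_0=\sup_{\|v\|=1}\ \inf_{v_1+\dots+v_J=v}\ \sum_{i=1}^J\Big\|P_i\sum_{j=i+1}^Jv_j\Big\|^2,\tag{1.1}$$
where $v_i\in V_i$.

The norm describes the worst possible single sweep. The asymptotic rate of the iteration is the spectral radius $\rho(E)=\lim_n\|E^n\|^{1/n}$, and $1-\rho(E)$ can exceed $1-\|E\|$ by orders of magnitude.

Our main result is an identity of the same kind for $\rho(E)$. It is obtained by adding one component $v_{J+1}\in V$, with a complex coefficient, to the decomposition. For projections on a complex (or complexified) space it reads
$$\rho(E)^2=\lim_{\tau\to\infty}\frac{c_\tau}{1+c_\tau},\tag{1.2}$$
where
$$c_\tau=\sup_{\zeta\in\mathbb C}\ \sup_{\|v\|=1}\ \inf_{v_1+\dots+v_J+\zeta v_{J+1}=v}\Big(\sum_{i=1}^J\Big\|P_i\sum_{j=i+1}^{J+1}v_j\Big\|^2+\frac{\|v_{J+1}\|^2}{\tau}\Big).\tag{1.3}$$
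In finite dimensions the limit and the last term may be omitted. The general statement, Theorem 4.3, evaluates $c_\tau$ exactly for every $\tau\ge0$ and assumes only that $\|I-T_i\|\le1$. Its case $\tau=0$ contains the identity of [13].

As with (1.1), any choice of decompositions gives a convergence estimate. For every $\tau>0$,
$$\|E^n\|\le(1+\tau)\Big(\frac{c_\tau}{1+c_\tau}\Big)^{n/2},$$
and this rate is strictly better than the rate in (1.1) unless $\rho(E)=\|E\|$. Moreover, if $N$ is the least $n$ with $\|E^n\|\le\frac12$, then
$$\tfrac14N\le\inf_{\tau>0}(1+\tau+c_\tau)\le8N.\tag{1.4}$$
Thus decompositions into $J+1$ components determine the iteration count up to absolute constants.

The gain can be large. For the red-black successive overrelaxation (SOR) method on a grid of size $h$, with $2-\omega$ of order $h$, the constant $c_0$ is at least of order $h^{-3}$. An explicit decomposition gives $c_{1/h}=O(h^{-1})$, which is the correct order. The same construction works for arbitrary orderings and for unstructured quasi-uniform meshes.

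In §2 we recall the two methods and the earlier theory. In §3 we study a family of radii lying between the norm and the spectral radius. The main result is proved in §4, and §5 applies it to overrelaxed domain decomposition and to SOR.

## 2. MSC and MAP: The two methods

Throughout, $V\ne\{0\}$ is a complex Hilbert space, with inner product linear in the first argument. A real problem is replaced by its complexification, which leaves every $\|E^n\|$ unchanged. We use the conventions $\inf\emptyset=\infty$, $0/0=0$, $a/0=\infty$ for $a>0$, and $c/(1+c)=1$ for $c=\infty$.

2.1. **Successive subspace corrections.** The method of subspace corrections (MSC) solves a linear equation on $V$ by solving the residual equation, exactly or approximately, on each $V_i$ in turn; see Xu [12]. The $i$th step replaces the error $e$ by $(I-T_i)e$, where $T_i$ is a bounded linear operator. We take $V_i$ to be the closure of the range $\mathcal R(T_i)$.

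For a symmetric positive definite problem with its energy inner product, an exact solver gives $T_i=P_i$. An exact solver relaxed by a factor $\omega_i$ gives $T_i=\omega_iP_i$.

2.2. **Alternating projections.** Let $M_1,\dots,M_J$ be closed subspaces of a Hilbert space $H$, with intersection $M\neq H$. The method of alternating projections (MAP) approximates $P_M$ by powers of $P_{M_J}\cdots P_{M_1}$. With $V=M^\perp$, $V_i=M_i^\perp$ and $T_i=P_i$, we have
$$(P_{M_J}\cdots P_{M_1})^n-P_M=E^nP_V ,\tag{2.1}$$
since every factor fixes $M$ pointwise and leaves $V$ invariant. The two methods can therefore be analyzed together, as in [13, §3].

2.3. **On the known convergence theory.** Theorem 4.2 of [13] rests on three assumptions:

- **(A0)** $V=\sum_iV_i$.
- **(A1)** $\mathcal R(T_i)=V_i$, and $T_i$ restricts to an isomorphism of $V_i$.
- **(A2)** $\|T_iv\|^2\le\omega\operatorname{Re}(T_iv,v)$ for all $v\in V$, with some $\omega\in(0,2)$.

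With $\bar T_i=T_i+T_i^*-T_i^*T_i$, it gives $\|E\|^2=c_0/(1+c_0)$, where
$$c_0=\sup_{\|v\|=1}\inf_{\sum_iv_i=v}\sum_{i=1}^J(T_i\bar T_i^{-1}T_i^*w_i,w_i)<\infty,\qquad w_i=\sum_{j=i}^Jv_j-T_i^{-1}v_i.\tag{2.2}$$

Chen [1] gave another proof, and Lee, Wu, Xu and Zikatanov [9] treated semidefinite problems. Recently Park [10] extended the identity to quadratic energies with an additional convex term. All of these results evaluate the worst reduction in one sweep. We remain with linear problems, but evaluate the rate of the whole iteration.

The distinction is visible already for two projections. If $c$ is the cosine of the Friedrichs angle, then $\|E^n\|=c^{2n-1}$ (Kayalar and Weinert [8]), whereas iterating (1.1) gives only $c^n$. One may of course apply (2.2) to $E^n$ itself, but this requires decompositions into $nJ$ components.

## 3. Between the norm and the spectral radius

In this section $E$ is any linear operator on $V$ with $\|E\|\le1$. For $0\le\tau<\infty$ define $r_\tau\ge0$ by
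$$r_\tau^2=\sup_{u\ne0}\frac{\|E^*u\|^2}{\|u\|^2+\tau\,\delta(u)^2},\qquad\delta(u)=\min_{z\in\mathbb C}\|u-zE^*u\|.\tag{3.1}$$
The term $\delta(u)$ discounts vectors whose direction is changed by $E^*$. Clearly $r_0=\|E\|$, and $r_\tau$ is nonincreasing in $\tau$.

These numbers are related to the operator radii of Sz.-Nagy and Foiaş [11] and Holbrook [6], which also decrease from the norm to the spectral radius. The case $m=1$ of (3.2) below follows from that theory. We shall need general $m$, for which we use Parseval's identity with cut-off weights, in the spirit of Helffer and Sjöstrand [5].

**Lemma 3.1.** *We have $r_\tau\ge\rho(E)$. If $\tau>0$ and $\rho(E)<\|E\|$, then $r_\tau<\|E\|$.*

*Proof.* Suppose $\rho(E)>0$. A spectral point $\mu$ of $E^*$ with $|\mu|=\rho(E)$ lies on the boundary of the spectrum, so there are unit vectors $u_k$ with $E^*u_k-\mu u_k\to0$. Then $\delta(u_k)\to0$ and $\|E^*u_k\|\to\rho(E)$. This proves the first claim.

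Suppose next that $r_\tau=\|E\|>0$ for some $\tau>0$. A maximizing sequence of unit vectors satisfies $\|E^*u_k\|\to\|E\|$ and $u_k-z_kE^*u_k\to0$ for suitable $z_k$. Hence $|z_k|\to1/\|E\|$. If $z$ is a limit point of $(z_k)$, then $1/z$ belongs to the spectrum of $E^*$. Thus $\rho(E)=\|E\|$. $\square$

**Theorem 3.2.** *Let $\tau>0$, let $r_\tau\le r\le1$ with $r>0$, and let $m,n\ge1$ be integers. Then*
$$\|E^n\|\le\Big(1+\frac\tau m\Big)r^{\,n-2m+2}\tag{3.2}$$
*and*
$$\|E^n\|\ge r_\tau^n-n\sqrt{\frac{1-r_\tau^2}{\tau}}.\tag{3.3}$$
*Moreover, $r_\tau\to\rho(E)$ as $\tau\to\infty$.*

*Proof.* We begin with (3.2). It is trivial for $n\le2m-2$, so let $n\ge2m-1$. Put $F=E^*/r$. By (3.1),
$$\|Fy\|^2\le\|y\|^2+\tau\|y-e^{\mathrm it}Fy\|^2,\qquad y\in V,\ t\in\mathbb R.\tag{3.4}$$
Let $(b_k)_{k\ge0}$ be a real sequence that decays geometrically, and put $b_{-1}=0$. Lemma 3.1 gives $\rho(F)\le1$. Hence, for any $u\in V$, the series $y(t)=\sum_{k\ge0}b_ke^{\mathrm ikt}F^ku$ converges uniformly. Inserting it in (3.4) and integrating over a period, we obtain
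$$\sum_{k\ge0}\beta_k\|F^ku\|^2\ge0,\qquad\beta_k=b_k^2-b_{k-1}^2+\tau(b_k-b_{k-1})^2.\tag{3.5}$$

We choose
$$b_k=\begin{cases}(k+1)/m,&0\le k<m,\\ 1,&m\le k\le n-m,\\ 1-\dfrac{k-n+m}{m+\tau},&n-m<k\le n,\\[2mm] \dfrac{\tau-1}{\tau+1}\,b_{k-1},&k>n.\end{cases}$$
In the second and fourth ranges, $\beta_k=0$. In the first range the $\beta_k$ are nonnegative and sum to $(m+\tau)/m$. In the third range $b_k\ge b_n=\tau/(m+\tau)$, so
$$\beta_k=-\frac1{m+\tau}\Big(b_k+b_{k-1}-\frac\tau{m+\tau}\Big)\le0,$$
and these terms sum to
$$b_n^2-1+\frac{\tau m}{(m+\tau)^2}=-\frac m{m+\tau}.$$

Since $\|F\|\le1/r$, we have $\|F^ku\|\le r^{1-m}\|u\|$ in the first range and $\|F^ku\|\ge r^{m-1}\|F^nu\|$ in the third. Therefore (3.5) gives
$$\frac m{m+\tau}\,r^{2m-2}\|F^nu\|^2\le\frac{m+\tau}m\,r^{2-2m}\|u\|^2,$$
which is (3.2).

For (3.3) we may assume $r_\tau>0$. Take $0<s<r_\tau$ and a unit vector $u$ with
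$$\|E^*u\|^2\ge s^2\big(1+\tau\delta(u)^2\big).$$
As $\|E^*u\|\le1$, we have $s\,\delta(u)\le\sqrt{(1-s^2)/\tau}$. Write $u=zE^*u+e$ with $e\perp E^*u$. Then $\|e\|=\delta(u)$ and $|z|\le1/s$. Iterating this relation yields
$$u=(zE^*)^nu+\sum_{k=0}^{n-1}(zE^*)^ke.$$
We take norms and multiply by $s^n$ to get $s^n\le\|E^n\|+ns\,\delta(u)$. Letting $s\uparrow r_\tau$ proves (3.3).

Finally, (3.3) gives $\lim_{\tau\to\infty} r_\tau\le\|E^n\|^{1/n}$ for every $n$. Together with Lemma 3.1, this shows that the limit is $\rho(E)$. $\square$

## 4. A family of identities for the product of nonexpansive operators

4.1. **The assumption on the subspace solvers.** In place of (A0)–(A2) we assume only

$$\|I-T_i\|\le1,\qquad i=1,\dots,J.\tag{A}$$

This admits reflections $I-2P_i$, operators $T_i$ whose range is not closed, and subspaces whose sum is not closed. Under (A), the operator
$$\hat T_i=I-(I-T_i)(I-T_i)^*=T_i+T_i^*-T_iT_i^*$$
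is nonnegative. For $g\in V$ we set
$$|g|_i^2=\inf\{\|a\|^2:\ \hat T_i^{1/2}a=g\}\in[0,\infty].$$

**Lemma 4.1.** *Assume* (A).

1. *If $|g|_i<\infty$, then $g\in V_i$.*
2. *If $T_i=\omega P_i$ with $0<\omega<2$, then $|g|_i^2=\|g\|^2/(\omega(2-\omega))$ for $g\in V_i$.*
3. *If* (A1) *and* (A2) *hold, then $|T_iw|_i^2=(T_i\bar T_i^{-1}T_i^*w,w)$ for $w\in V$.*

*Proof.* If $u\perp V_i$, then $T_i^*u=0$, so $(\hat T_iu,u)=0$ and $\hat T_i^{1/2}u=0$. This proves (1). In case (2) we have $\hat T_i=\omega(2-\omega)P_i$.

In case (3), the operators $T_i$, $T_i^*$ and $\bar T_i$ vanish on $V_i^\perp$ and are isomorphisms of $V_i$ [13, Lemma 4.1]. We may therefore work on $V_i$. With $W=T_i^{-1}+(T_i^*)^{-1}-I$, we have $\bar T_i=T_i^*WT_i$ and $\hat T_i=T_iWT_i^*$. Hence $T_i^*\hat T_i^{-1}T_i=W^{-1}=T_i\bar T_i^{-1}T_i^*$. $\square$

We also need the factorization lemma of Douglas [2], whose short proof we recall.

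**Lemma 4.2.** *Let $X:V\to V$ and $Y:H\to V$ be bounded operators between Hilbert spaces. Then*
$$\sup_{\|v\|=1}\ \inf_{Yb=Xv}\|b\|^2=\sup_{u\in V}\frac{\|X^*u\|^2}{\|Y^*u\|^2}.$$

*Proof.* If $Yb=Xv$, then $|(X^*u,v)|\le\|Y^*u\|\,\|b\|$. So the right side is at most the left side. Conversely, let the right side equal $c<\infty$ and let $\|v\|=1$. The functional $Y^*u\mapsto(X^*u,v)$ is well defined and has norm at most $\sqrt c$. It is represented by some $b$ with $\|b\|^2\le c$, and then $Yb=Xv$. $\square$

4.2. **Main result.** For $\zeta\in\mathbb C$ and $0\le\tau\le\infty$, define
$$c_\tau(\zeta)=\sup_{\|v\|=1}\ \inf_{v_1+\dots+v_J+\zeta v_{J+1}=v}\Big(\sum_{i=1}^J\Big|v_i-T_i\sum_{j=i}^{J+1}v_j\Big|_i^2+\frac{\|v_{J+1}\|^2}\tau\Big),\tag{4.1}$$
and put $c_\tau=\sup_{\zeta\in\mathbb C}c_\tau(\zeta)$. Here $v_i\in V_i$ for $i\le J$, and $v_{J+1}\in V$. For $\tau=0$ the last term imposes $v_{J+1}=0$. For $\tau=\infty$ it is absent.

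**Theorem 4.3.** *Under assumption* (A), *the product $E=(I-T_J)\cdots(I-T_1)$ satisfies*
$$r_\tau^2=\frac{c_\tau}{1+c_\tau},\qquad0\le\tau<\infty.\tag{4.2}$$
*In particular,*
$$\|E\|^2=\frac{c_0}{1+c_0},\qquad\rho(E)^2=\lim_{\tau\to\infty}\frac{c_\tau}{1+c_\tau}.\tag{4.3}$$
*If $\dim V<\infty$, then also $\rho(E)^2=c_\infty/(1+c_\infty)$.*

*Proof.* Put $R_J=I$ and $R_{i-1}=R_i(I-T_i)$, so that $R_0=E$. Since $R_i\hat T_iR_i^*=R_iR_i^*-R_{i-1}R_{i-1}^*$, we have
$$\sum_{i=1}^JR_i\hat T_iR_i^*=I-EE^*.\tag{4.4}$$
This is the usual energy identity [13, (4.12)], written for $E^*$.

Fix $v$ and $\zeta$, and let $z=1-\zeta$. Given a decomposition as in (4.1), set
$$x_i=\sum_{j=i+1}^{J+1}v_j,\qquad y=v_{J+1},\qquad g_i=v_i-T_ix_{i-1}=(I-T_i)x_{i-1}-x_i.$$
Then $g_i\in V_i$, $x_0=v+zy$ and $x_J=y$. The sum $\sum_iR_ig_i$ telescopes to $Ex_0-x_J$, so that
$$\sum_{i=1}^JR_ig_i+(I-zE)y=Ev.\tag{4.5}$$

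Conversely, suppose that $g_i\in V_i$ and $y\in V$ satisfy (4.5). Define $x_0=v+zy$ and $x_i=(I-T_i)x_{i-1}-g_i$. The same telescoping gives $x_J=y$. Hence the vectors
$$v_i=x_{i-1}-x_i=T_ix_{i-1}+g_i\in V_i,\qquad v_{J+1}=y$$
form an admissible decomposition. The infimum in (4.1) is therefore the infimum of $\sum_i|g_i|_i^2+\|y\|^2/\tau$ subject to (4.5). By Lemma 4.1(1), the condition $g_i\in V_i$ may be dropped.

Let $\tau<\infty$, and define $Y:V^{J+1}\to V$ by
$$Y(a_1,\dots,a_{J+1})=\sum_{i=1}^JR_i\hat T_i^{1/2}a_i+\sqrt\tau\,(I-zE)a_{J+1}.$$
The infimum just described equals $\inf\{\|a\|^2:Ya=Ev\}$. We compute $\|Y^*u\|^2$ by (4.4) and apply Lemma 4.2 to obtain
$$c_\tau(\zeta)=\sup_{u\ne0}\frac{\|E^*u\|^2}{\|u\|^2-\|E^*u\|^2+\tau\|u-\bar zE^*u\|^2}.\tag{4.6}$$
Taking the supremum over $\zeta$ replaces the last norm by $\delta(u)$. Comparison with (3.1) gives $c_\tau=r_\tau^2/(1-r_\tau^2)$, which is (4.2). Now (4.3) follows from $r_0=\|E\|$ and Theorem 3.2.

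Finally, let $\dim V<\infty$ and $\tau=\infty$. Denote by $Q_z$ the orthogonal projection onto
$$\mathcal N(I-\bar zE^*)=\mathcal R(I-zE)^\perp .$$
Equation (4.5) has a solution $y$ exactly when $Q_z\sum_iR_ig_i=Q_zEv$. Lemma 4.2 and (4.4) now give
$$c_\infty(\zeta)=\sup_{u\in\mathcal N(I-\bar zE^*)}\frac{\|E^*u\|^2}{\|u\|^2-\|E^*u\|^2}.$$
This equals $|\mu|^2/(1-|\mu|^2)$ if $z=1/\mu$ for a nonzero eigenvalue $\mu$ of $E$, and it vanishes otherwise. Its supremum over $\zeta$ is $\rho(E)^2/(1-\rho(E)^2)$. $\square$

*Remark.* Assumption (A2) implies (A). Under (A1) and (A2), the $i$th term of (4.1) at $\tau=0$ is $|T_iw_i|_i^2$, with $w_i$ as in (2.2). By Lemma 4.1(3), our $c_0$ is then the constant (2.2). If (A0) also holds, it is finite by the open mapping theorem. This recovers [13, Theorem 4.2].

We next state what the identities say about the iteration.

**Corollary 4.4.** *Assume* (A), *and let $0<\tau<\infty$.*

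1. *For $n\ge1$ we have $\|E^n\|\le(1+\tau)\big(c_\tau/(1+c_\tau)\big)^{n/2}$. If $1+c_\tau\le K<\infty$, then also*
$$\|E^n\|\le2\exp\Big(\frac\tau K-\frac n{2K}\Big).\tag{4.7}$$
2. *$c_\tau<\infty$ if and only if $\rho(E)<1$.*
3. *$c_\tau<c_0$ if and only if $\rho(E)<\|E\|$.*
4. *The number $N=\inf\{n\ge1:\|E^n\|\le\frac12\}$ satisfies* (1.4).

*Proof.* The first bound in (1) is (3.2) with $m=1$ and $r=r_\tau$; if $r_\tau=0$, then $E=0$ and it is trivial. For (4.7), note that $r_\tau^2\le1-1/K\le e^{-1/K}$, and use (3.2) with $r=e^{-1/(2K)}$ and $m=\lceil\tau\rceil$. Statements (2) and (3) follow from (4.2) and Lemma 3.1.

For (4), put $K=1+c_\tau$. If $K<\infty$, then (4.7) gives
$$N\le2\tau+2K\ln4+1\le4(\tau+K).$$
Conversely, let $N<\infty$ and choose $\tau=4N$. Since $r_\tau^N\ge(1-1/K)^N\ge1-N/K$, inequality (3.3) yields
$$\frac12\le\frac NK+\frac N{\sqrt{4NK}}.$$
This fails if $K>4N$. Hence $\tau+K\le8N$. $\square$

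4.3. **Application to the method of alternating projections.** For $T_i=P_i$, the $i$th term in (4.1) is $\|P_i\sum_{j>i}v_j\|^2$ by Lemma 4.1(2). Thus $c_\tau$ is given by (1.3), and (2.1) leads to the following result.

**Corollary 4.5.** *For closed subspaces $M_1,\dots,M_J$ as in §2.2, let $c_\tau$ be given by* (1.3) *with $V_i=M_i^\perp$ and $V=M^\perp$. Then*
$$\lim_{n\to\infty}\|(P_{M_J}\cdots P_{M_1})^n-P_M\|^{1/n}=\lim_{\tau\to\infty}\Big(\frac{c_\tau}{1+c_\tau}\Big)^{1/2}.$$

As an example, let $M_1,M_2\subset\mathbb C^2$ be spanned by $(1,0)$ and $(c,s)$, where $c,s>0$ and $c^2+s^2=1$. Then
$$r_\tau^2=\sup_{u\ne0}\frac{c^2|cu_1+su_2|^2}{|u_1|^2+(1+\tau)|u_2|^2}=c^2\,\frac{1+\tau c^2}{1+\tau}.$$
So $r_\tau$ decreases from the value $c$ given by (1.1) to the true rate $c^2$.

4.4. **On the estimate of $c_\tau$.** We now construct decompositions that make use of the additional component. Let
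$$T_i=\omega_iP_i,\qquad\omega_i=\frac2{1+\varepsilon_i},\qquad0<\varepsilon_-\le\varepsilon_i\le\varepsilon_+ .$$
Give $\widetilde V=V_1\times\dots\times V_J$ the product inner product, and define $\Pi:\widetilde V\to V$ by $\Pi\tilde v=\sum_{i=1}^Jv_i$. Then $\Pi^*u=(P_iu)_i$, and $T=\Pi\Pi^*=\sum_iP_i$ is the operator of the parallel method. We make the following assumption.

**(B)** There are $\lambda,\gamma>0$ and a linear operator $G:\widetilde V\to V$ such that $T\ge\lambda I$, $\|\Pi\|\le\gamma$, $\|G\|\le\gamma$, and
$$\sum_{i<j}\big[(v_j,\phi_i)-(v_i,\phi_j)\big]=(G\tilde v,\Pi\tilde\phi)-(\Pi\tilde v,G\tilde\phi),\qquad\tilde v,\tilde\phi\in\widetilde V.\tag{4.8}$$

The ordering of the subspaces enters only through (4.8). For $J=2$, this relation always holds with $G\tilde v=\frac12(v_2-v_1)$. In that case the benefit of overrelaxation is known; see Young [14] and Fält and Giselsson [3].

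**Theorem 4.6.** *Under assumption* (B), *for $0<\tau<\infty$,*
$$c_\tau\le\frac{2\varepsilon_+}\lambda+\frac{8\gamma^2}{\varepsilon_-}+\frac{9\gamma^2}{\tau\lambda}.\tag{4.9}$$
*In particular, if every $\varepsilon_i$ equals $2\gamma\sqrt\lambda$, then*
$$\|E^n\|\le3\exp\Big(-\frac{n\sqrt\lambda}{24\gamma}\Big),\qquad n\ge1.\tag{4.10}$$

*Proof.* We first rewrite the sum in (4.1). With $x_i$ as in the proof of Theorem 4.3, put $p_i=P_i(x_{i-1}+x_i)$. Then $v_i-T_ix_{i-1}=\frac{\omega_i}2(\varepsilon_iv_i-p_i)$, and Lemma 4.1(2) gives
$$\sum_{i=1}^J|v_i-T_ix_{i-1}|_i^2=\sum_{i=1}^J\frac{\|\varepsilon_iv_i-p_i\|^2}{4\varepsilon_i}\le\frac{\varepsilon_+}2\|\tilde v\|^2+\frac{\|\tilde p\|^2}{2\varepsilon_-}.\tag{4.11}$$
Furthermore,
$$x_{i-1}+x_i=2v_{J+1}+\Pi\tilde v+\sum_{i<j\le J}v_j-\sum_{j<i}v_j.$$
By (4.8), it follows that
$$\tilde p=\Pi^*(2v_{J+1}+\Pi\tilde v+G\tilde v)-G^*\Pi\tilde v.\tag{4.12}$$

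Now fix $\zeta\in\mathbb C$ and a unit vector $v$. Put
$$s=\gamma|\zeta|,\qquad Q=(T+s^2I)^{-1},\qquad G_1=\tfrac12(\Pi+G).$$
Since $\|\Pi^*u\|=\|T^{1/2}u\|$, the spectral theorem gives
$$\|TQ\|\le1,\qquad\|\Pi^*Q\|\le\frac1{\sqrt\lambda},\qquad s\|\Pi^*Q\|\le\frac12,\qquad s\|Q\|\le\frac1{2\sqrt\lambda}.\tag{4.13}$$
In particular, $\|\zeta G_1\Pi^*Q\|\le\frac12$. Hence there is $\psi\in V$ with
$$\psi-\zeta G_1\Pi^*Q\psi=v,\qquad\|\psi\|\le2 .$$

We choose
$$\tilde v=\Pi^*Q\psi,\qquad v_{J+1}=\gamma^2\bar\zeta\,Q\psi-G_1\tilde v.$$
This decomposition is admissible, because
$$\Pi\tilde v+\zeta v_{J+1}=(T+s^2I)Q\psi-\zeta G_1\tilde v=v.$$
By (4.12), $\tilde p=2\gamma^2\bar\zeta\,\Pi^*Q\psi-G^*TQ\psi$. The bounds (4.13) therefore give
$$\|\tilde v\|\le\frac2{\sqrt\lambda},\qquad\|\tilde p\|\le4\gamma,\qquad\|v_{J+1}\|\le\frac{3\gamma}{\sqrt\lambda}.$$
Substitution in (4.11) and (4.1) proves (4.9).

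For (4.10), let $\kappa=\gamma/\sqrt\lambda$. We have $\kappa\ge1$, since $\lambda\le\|T\|\le\gamma^2$. With $\tau=3\kappa$, estimate (4.9) gives $c_\tau\le11\kappa$. We apply (4.7) with $K=12\kappa$ and note that $2e^{1/4}<3$. $\square$

## 5. Some applications

We verify (B) for two methods, in each case with a constant $\gamma$ independent of the number and the order of the subspaces. The model problem is posed in $H_0^1(\Omega)$, where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, with the inner product
$$a(u,v)=\int_\Omega\alpha\nabla u\cdot\nabla\bar v\,dx.\tag{5.1}$$
The matrix $\alpha(x)$ is real, symmetric and measurable, with eigenvalues in $[\Lambda_0,\Lambda_1]$ and $\Lambda_0>0$. Norms without a subscript are energy norms.

5.1. **An overlapping domain decomposition method.** Let $V=H_0^1(\Omega)$ and $V_i=H_0^1(\Omega_i)$, where the $\Omega_i\subset\Omega$ are open. No coarse space is used.

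**Theorem 5.1.** *Suppose that no point belongs to more than two of the $\Omega_i$, and that every $v\in V$ has a decomposition $v=\sum_iv_i$ with $\sum_i\|v_i\|^2\le K_0\|v\|^2$. Let $T_i=\omega P_i$ with $\omega=2/(1+\sqrt{8/K_0})$. Then, for every ordering of the subdomains,*
$$\|E^n\|\le3\exp\Big(-\frac n{34\sqrt{K_0}}\Big).$$

*Proof.* For such a decomposition,
$$\|v\|^2=\sum_ia(v_i,P_iv)\le\sqrt{K_0}\,\|v\|\,\|\Pi^*v\|,$$
so $T\ge K_0^{-1}I$. The overlap condition gives $\|\Pi\|^2\le2$.

Let $a_{ij}(\cdot,\cdot)$ denote the integral (5.1) taken over $\Omega_i\cap\Omega_j$, and define $G$ by
$$a(G\tilde v,\phi)=\frac12\sum_{i<j}a_{ij}(v_j-v_i,\phi),\qquad\phi\in V.$$
The sets $\Omega_i\cap\Omega_j$ with $i<j$ are pairwise disjoint, so the Cauchy–Schwarz inequality gives $\|G\|\le1/\sqrt2$. On $\Omega_i\cap\Omega_j$ only the $i$th and $j$th components are present. The contribution of this set to the right side of (4.8) is therefore
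$$\tfrac12a_{ij}(v_j-v_i,\phi_i+\phi_j)-\tfrac12a_{ij}(v_i+v_j,\phi_j-\phi_i)=a(v_j,\phi_i)-a(v_i,\phi_j).$$
Thus (B) holds with $\lambda=1/K_0$ and $\gamma=\sqrt2$, and (4.10) applies. $\square$

5.2. **The SOR method in an arbitrary ordering.** Let $A=(a_{xy})$ be a real symmetric positive definite matrix with a finite index set $\mathcal I$. Give $V=\mathbb C^{\mathcal I}$ the inner product $a(u,v)=\sum_{x,y}a_{xy}u_y\bar v_x$. For an ordered partition $B_1,\dots,B_J$ of $\mathcal I$, let $V_i$ consist of the vectors supported in $B_i$. The choice $T_i=\omega_iP_i$ is then the block SOR method, and $T=D^{-1}A$, where $D$ is the block diagonal part of $A$.

Young's theory [14] shows that overrelaxation replaces $\lambda$ by its square root for consistently ordered matrices. Kahan [7] obtained a corresponding bound on the spectral radius of point SOR for Stieltjes matrices, and Fix and Larsen [4] studied the asymptotic rate for finite element matrices. The next result needs neither a consistent ordering nor a sign condition, and it bounds every power of $E$ with an absolute prefactor.

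**Theorem 5.2.** *Suppose that $\lambda D\le A$ with $\lambda>0$, and that for some $\theta\ge1$,*
$$\frac12\sum_{x,y}|a_{xy}|\,|u_x-u_y|^2\le\theta\,a(u,u),\qquad u\in V.\tag{5.2}$$
*Then* (B) *holds with $\gamma=\sqrt2\,\theta$, whatever the order of the blocks. In particular, if every $\omega_i$ equals $2/(1+\theta\sqrt{8\lambda})$, then*
$$\|E^n\|\le3\exp\Big(-\frac{n\sqrt\lambda}{34\,\theta}\Big).$$

*Proof.* The condition $\lambda D\le A$ gives $T\ge\lambda I$. Let $\mathcal E$ be the set of pairs $(x,y)$ with $x\in B_i$, $y\in B_j$ and $i<j$. For $\tilde v\in\widetilde V$, write $v_x$ for the entries of $\Pi\tilde v$. We apply (5.2) to each block component of $\tilde v$, keep only the pairs that join different blocks, and add. This gives
$$\sum_{\mathcal E}|a_{xy}|\big(|v_x|^2+|v_y|^2\big)\le\theta\|\tilde v\|^2.\tag{5.3}$$
Consequently
$$\|\Pi\tilde v\|^2=\|\tilde v\|^2+2\operatorname{Re}\sum_{\mathcal E}a_{xy}v_y\bar v_x\le(1+\theta)\|\tilde v\|^2\le2\theta^2\|\tilde v\|^2.$$

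Define $G$ by
$$a(G\tilde v,\phi)=\frac12\sum_{\mathcal E}a_{xy}(v_x+v_y)(\bar\phi_x-\bar\phi_y),\qquad\phi\in V.$$
By the Cauchy–Schwarz inequality, (5.2) and (5.3), we have $\|G\|\le\theta/\sqrt2$. The left side of (4.8) equals $\sum_{\mathcal E}a_{xy}(v_y\bar\phi_x-v_x\bar\phi_y)$, and
$$v_y\bar\phi_x-v_x\bar\phi_y=\tfrac12(v_x+v_y)(\bar\phi_x-\bar\phi_y)-\tfrac12(v_x-v_y)(\bar\phi_x+\bar\phi_y).$$
This proves (4.8). The last assertion is (4.10). $\square$

**Corollary 5.3.** *Let $\Omega$ be polyhedral, and let $A$ be the stiffness matrix of* (5.1) *in the nodal basis of Lagrange elements of fixed degree. Assume that the mesh is simplicial, shape-regular and quasi-uniform, of size $h\le1$. Let $\omega_i=2/(1+\varepsilon_i)$ with $h/\sigma\le\varepsilon_i\le\sigma h$ for some $\sigma\ge1$. Then, for every ordered partition of the unknowns,*
$$\|E^n\|\le3e^{-chn},\qquad n\ge1.$$
*The constant $c>0$ depends only on $\Omega$, the degree, the mesh constants, $\Lambda_1/\Lambda_0$ and $\sigma$.*

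*Proof.* The entries of each element stiffness matrix are bounded by $C\Lambda_1h^{d-2}$. Scaling and equivalence of norms on polynomials modulo constants give, on each element $S$,
$$h^{d-2}\sum_{x,y\in S}|u_x-u_y|^2\le C\|\nabla u\|_{L^2(S)}^2,$$
where the sum runs over the nodes of $S$. Summing over the elements proves (5.2) with $\theta=C\Lambda_1/\Lambda_0$.

For any partition, scaling and the Poincaré inequality give
$$\|\tilde v\|^2\le C\Lambda_1h^{d-2}\sum_x|v_x|^2\le C\Lambda_1h^{-2}\|\Pi\tilde v\|_{L^2(\Omega)}^2\le C\frac{\Lambda_1}{\Lambda_0}h^{-2}\|\Pi\tilde v\|^2.$$
We may thus take $\lambda$ to be a fixed multiple of $h^2$. With $\tau=1/h$, Theorem 5.2 and (4.9) give $1+c_\tau\le C'/h$, and we may assume $C'\ge4$. Now (4.7) with $K=C'/h$ proves the claim, with $c=1/(2C')$. $\square$

For these parameters the order of the exponent cannot be improved. Indeed, $\det E=\prod_i(1-\omega_i)^{\dim V_i}$, so $\rho(E)\ge\min_i|1-\omega_i|\ge1-2\sigma h$.

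We finally show that Corollary 5.3 cannot be obtained from the norm of one sweep. Take the five-point Laplacian on the unit square, which is the stiffness matrix of linear elements on the standard uniform triangulation. Let $V_1$ and $V_2$ correspond to the red and black nodes, and let $\omega_1=\omega_2=\omega\in(0,2)$. The least eigenvalue of $P_1+P_2$ is $\lambda=1-\cos\pi h$. A corresponding unit eigenvector $u$ satisfies $\|P_1u\|^2+\|P_2u\|^2=\lambda$, and hence
$$1-\|Eu\|^2=\omega(2-\omega)\big(\|P_1u\|^2+\|P_2(u-\omega P_1u)\|^2\big)\le6\,\omega(2-\omega)\lambda.$$
It follows that
$$1+c_0\ge\frac1{3\pi^2\,\omega(2-\omega)\,h^2}.$$
Thus $1+c_0$ is at least of order $h^{-2}$ for every $\omega$. For the parameters of Corollary 5.3 it is at least of order $h^{-3}$, whereas $c_{1/h}=O(h^{-1})$.
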